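# Small Plates Suffice: An Approximation Scheme for Information-Optimal Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A laboratory has $n$ samples, a prior probability of infection for each, and $m$ noisy tests to run in parallel. Pool sizes are capped, and so is the number of pools per sample. Which design reveals the most information? We give a randomized polynomial-time approximation scheme for this problem. For each fixed noise level and each $\varepsilon>0$, it achieves a fraction $1-\varepsilon$ of the largest possible mutual information, for all independent priors $p_i\le 1/2$, all caps and every $m$. Its designs split into independent plates of $O_\varepsilon(\log(1/p_{\min}))$ tests. Their posterior can therefore be computed exactly, for every outcome, in time polynomial in $n$, $m$ and $1/p_{\min}$. The plate size has optimal order, and no fully polynomial scheme exists unless NP = RP. The scheme uses a finite table for each $\varepsilon$. In general we obtain this table by compactness, and at low prevalence we construct it.

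## 1 Introduction

When tests are scarce, samples can be mixed before they are tested. The usefulness of the results then depends on which samples share a pool.

**Group testing** is called **non-adaptive** when all pools are fixed before any result is seen. Its theory mostly asks how many tests are needed to identify every infected patient in a large homogeneous population [3]. Sharp thresholds are known in several noisy settings [6, 7, 14], and caps on pool size and sample splitting have been studied [12]. These results do not say what to do with a given budget and a given list of risks, particularly when the budget is too small to identify everyone.

**The Design Problem.** Abraham et al. [1, 2] proposed to maximize the mutual information between infections and results, subject to the laboratory's constraints. They use evolutionary search on small instances and load-balanced Bloom filters on larger ones. Neither comes with an approximation guarantee. The guarantee in [1] is for an adaptive method that takes exponential time, and it assumes adaptive submodularity. Cuturi et al. [9] optimize the same objective by a forward-backward heuristic.

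The strongest general tool we know is submodularity. If samples can be split without limit, adding the best pool $m$ times achieves the ratio $1-1/e$ [16, 18]. Each step, however, searches exponentially many pools. In general graphical models the ratio $1-1/e$ cannot be improved unless P = NP [16]. Other algorithms for heterogeneous populations treat disjoint pools or different objectives [4, 10].

**Near-Optimal Designs.** We show that every ratio below $1$ is achievable in polynomial time (Theorem 1). The comparison is with the best design for the given instance, and no relation between the parameters is assumed. The main idea is to regard an optimal design as the inner code of a concatenated code. We assign it a value, replace it by an inner code of bounded size and almost the same value, and connect the patients to copies of that code by hashing.

**Exact Decoding.** The meet-in-the-middle decoder of [1] takes time exponential in the likely number of infections, and belief propagation can oscillate [9]. For our designs the exact trellis decoder of Liva et al. [17] is efficient. Thus tractable Bayesian inference costs an arbitrarily small fraction of the information.

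**Borrowed Tools.** We use trimmed dynamic programming [19], a pigeonhole argument over scales in the spirit of [15], and code concatenation [11]. Our random coding estimates adapt the overlap decomposition of [5], the method of types [8] and separate decoding of items [20]. The permutation layers of Section 5 adapt the load balancing of [1].

## 2 Preliminaries

Longer proofs are in the appendix. Logarithms are natural, and $h$ is the binary entropy.

**Model.** Patient $i$ is infected ($S_i=1$) independently with probability $p_i\in(0,1/2]$. A design $\mathcal D$ is a list of $m$ pools. The *degree* of a patient is the number of pools containing it. A design is *feasible* if all pools have size at most $\ell$ and all degrees are at most $g$, where $1\le\ell\le n$ and $1\le g\le m$.

Let $Y$ be the set of pools containing an infected patient. Given $Y$, the results $T_j\in\{0,1\}$ are independent, with law $W_1$ for $j\in Y$ and $W_0$ otherwise. The rates $\mathrm{tpr}=W_1(1)$ and $\mathrm{tnr}=W_0(0)$ are fixed rationals with $0<1-\mathrm{tnr}<\mathrm{tpr}<1$. Put
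$$I(\mathcal D)=I(S;T)=I(Y;T),\qquad \mathrm{OPT}=\max_{\mathcal D\text{ feasible}}I(\mathcal D),\qquad R=\ln(1/p_{\min}).$$
A design has *width* at most $M$ if its pools can be partitioned into *plates* of at most $M$ pools, with no patient on two plates. "Polynomial" refers to $n$, $m$ and the bit length of the priors. Real numbers are needed only to polynomially many bits, and we suppress their rounding.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $K$ and a randomized polynomial-time algorithm that, on every instance, outputs a feasible design $\mathcal D$ of width at most $KR$ with*
$$\mathbb E\,I(\mathcal D)\ge(1-\varepsilon)\,\mathrm{OPT}.$$
*For every outcome, the posterior marginals under $\mathcal D$ can be computed exactly in $\mathrm{poly}(n,m)\,p_{\min}^{-K}$ arithmetic operations.*

By Markov's inequality, the ratio is at least $1-\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$.

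**Notations and Reminders.** The *rate* of patient $i$ is $w_i=-\ln(1-p_i)\in[p_i,2p_i]$. We may picture the patient as holding $\mathrm{Poisson}(w_i)$ particles, and as infected if it holds any. The *load* of a pool is the sum of the rates in it. The load of a patient is its rate times its degree.

Let $\iota(x)$ be the information in one test whose pool is positive with probability $x$. Put $\kappa=D(W_1\|W_0)$ and $C=1+\max_{y,t}\ln(1/W_y(t))$. The function $\iota$ is concave, with slopes $\kappa$ at $0$ and $-D(W_0\|W_1)$ at $1$. Hence it is $C$-Lipschitz and $\iota(x)\le\kappa x$. Constants in $O(\cdot)$ depend only on tpr and tnr. We take $\varepsilon$ small, with $1/\varepsilon$ an integer.

**Lemma 1.** *The following hold for arbitrary random sets of positive pools.*

*(a) For any coupling of $Y$ and $Y'$, with results $T$ and $T'$, we have $|I(Y;T)-I(Y';T')|\le C\,\mathbb E|Y\triangle Y'|$.*

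*(b) Emptying pool $j$ loses at most $\iota(\Pr[j\in Y])$. For each $m'\le m$, some $m'$ pools retain a fraction $m'/m$ of the information.*

*(c) Let $Y$ be a union of independent sets $A_a$, and let $I_a$ be the information when $Y=A_a$. For every index set $J$,*
$$I\big((A_a)_{a\in J};T\big)\le\sum_{a\in J}I_a,\qquad I_a\le\min\{H(A_a),\ \kappa\,\mathbb E|A_a|\}.$$

By (a), changing rates or pool memberships of total load $x$ costs at most $Cx$.

**Lemma 2.** *Suppose each patient chooses from a given list of nonnegative vectors of fixed dimension. In time polynomial in the input and $1/\xi$, one can list joint choices whose sums match the sum of every joint choice within a factor $1\pm\xi$ in each coordinate.*

Polynomially bounded integer coordinates can therefore be matched exactly.

## 3 Solving for a Small Number of Tests

**Proposition 1.** *For fixed $m$, a feasible design with $I(\mathcal D)\ge(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

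*Proof.* Patients placed in the same set of pools act as one patient whose rate is the sum of theirs. So $I(\mathcal D)$ is an explicit function of $2^m$ total rates. Apply Lemma 2 to these rates and the $m$ pool sizes, letting each patient choose at most $g$ pools. Return the best feasible design listed.

If $\xi<1/n$, some listed design has exactly the pool sizes of an optimal one. By Lemma 1(a), it loses at most $2Cmn\xi p_{\max}$. Since $\mathrm{OPT}\ge\iota(p_{\max})\ge2\iota(1/2)p_{\max}$, an inverse polynomial $\xi$ suffices. ∎

## 4 Testing at Scale with Gadgets and Bloom Filters

We first approximate the optimum to within $O(\varepsilon)$ per test. Choose an integer $\Lambda\ge1$ with $\iota(x)\le\varepsilon$ for all $x\ge1-e^{-\Lambda}$, and put $\eta=\varepsilon/\Lambda^2$. We use integer scales $1/\eta\le N<N'$ and assume $m>NN'$.

**Colours.** Write $\lfloor x\rfloor_a$ for $x$ rounded down to a multiple of $a$. For a patient of rate $w\ge\eta/\ell$ and degree $1\le d\le g$, put
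$$\sigma=\Big\lfloor\frac1{\ell w}\Big\rfloor_\eta,\qquad \theta=\Big\lfloor\min\Big\{C,\frac{\ln(1/w)}d\Big\}\Big\rfloor_\eta .$$
These measure the pool space used, and the entropy available, per unit of load. The patient receives a colour if it fits a row of this table.

| Kind | Condition | Colour | Nominal load |
|---|---|---|---|
| solid | $d\le N$, $w\ge1/N$ | $(\sigma,d,u)$, where $u=\lfloor w\rfloor_{\eta/N}$ | $ud$ |
| liquid | $d\le N$, $w<1/N'$ | $(\sigma,d)$ | $wd$ |
| hashed | $N'<d<m/N'$, $\theta\ge\eta$ | $(\sigma,\theta)$ | $wd$ |
| wide | $d\ge m/N$, $\theta\ge\eta$ | $(\sigma,\theta,\rho)$, where $\rho=\lfloor d/m\rfloor_{\eta/N}$ | $w\rho m$ |

A colour also records its kind. The set of possible colours is finite, and it depends on neither $N'$ nor the instance.

**Gadgets.** A *gadget* $\Gamma$ has some number $k$ of pools and finitely many *nodes*. Node $v$ has a colour, a rate $\omega_v>0$ and a set $\partial v$ of pools. For a wide colour $c$, put $\mu_c=\sum_{v\in c}\omega_v$ and $\lambda_c=\rho_c\mu_c$. For any other colour, put $\lambda_c=k^{-1}\sum_{v\in c}\omega_v|\partial v|$. We require:

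- Solid nodes have $\omega_v=u$. Solid and liquid nodes have $|\partial v|=d$. Hashed nodes have $\partial v\ne\emptyset$, and wide nodes have $|\partial v|\le\rho k$.
- In each pool, $\sum_v\omega_v\le\Lambda$ and $\sum_v\sigma_v\omega_v\le1$.
- $\sum_c\lambda_c\le\Lambda$.

**The Value of a Gadget.** Place $\mathrm{Poisson}(\omega_v)$ particles on each node, and let $Y$ be the set of pools they hit. Let $\nu_c$ be the number of particles of wide colour $c$, listed in random order. Given $\nu$, a *hint* specifies $\beta_c\in[0,1]$ for each hashed colour and an integer $0\le b_c\le\nu_c$ for each wide colour. It reveals each particle of hashed colour $c$ independently with probability $\beta_c$, and the first $b_c$ particles of wide colour $c$. Let $Z$ be the set of pools hit by revealed particles. Define
$$\mathrm{price}=\sum_{c\text{ hashed}}\theta_c\beta_c\lambda_c+\sum_{c\text{ wide}}\theta_c\rho_cb_c,\qquad
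V(\Gamma)=\mathbb E_\nu\min_{\text{hints}}\Big[\mathrm{price}+\frac1kI_\nu(Y;T\mid Z)\Big].$$
The subscript $\nu$ denotes conditioning on its value. The empty hint shows that $0\le V\le\ln2$.

The vectors $(\lambda(\Gamma),V(\Gamma))$ form a bounded set in finite dimension. So there is a finite *library* $\mathcal L_N$ such that every gadget $\Gamma$ has some $\Gamma'\in\mathcal L_N$ with
$$\|\lambda(\Gamma')-\lambda(\Gamma)\|_1\le\varepsilon,\qquad V(\Gamma')\ge V(\Gamma)-\varepsilon.\tag{1}$$

**Encoding.** A plate consists of $r$ copies of a gadget. A patient who joins a node enters all pools of that node.

- Each solid node receives one patient of its colour.
- Each liquid node $v$ receives patients of its colour with total rate about $\omega_v$.
- A hashed patient of colour $c$ and degree $d_i$ joins each node $v$ of that colour, in each copy, independently with probability $1-\exp(-d_i\omega_v/(rk\lambda_c))$.
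- A wide patient of colour $c$ joins one node of that colour in each copy. It chooses $v$ with probability $\omega_v/\mu_c$, independently across copies.

**Lemma 3.** *For every $N$ there are $N'$, $K$ and $m_0$ with the following property. Let $m\ge m_0$ and $\Gamma\in\mathcal L_N$. Suppose some patients are given degrees, and hence colours, so that the vector of total nominal loads by colour is within $2\varepsilon m$ of $m\lambda(\Gamma)$ in $\ell_1$. Then one can sample in polynomial time a feasible design of width at most $KR$ with $\mathbb E\,I\ge m(V(\Gamma)-O(\varepsilon))$.*

Put $N_1=1/\eta$, and let $N_{t+1}$ be the $N'$ that Lemma 3 gives for $N_t$. The next lemma says that no design does much better than this encoding.

**Lemma 4.** *Let $m$ be large in terms of $\varepsilon$. For some $t\le3\Lambda/\varepsilon$ there are a gadget $\Gamma$ and a choice of degrees, at scales $(N_t,N_{t+1})$, such that the nominal loads equal $m\lambda(\Gamma)$ and $\mathrm{OPT}\le m(V(\Gamma)+O(\varepsilon))$.*

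**Proposition 2.** *For every $\varepsilon$ there are $K$ and $m_0$ such that, for $m\ge m_0$, one can produce in polynomial time a number $z$ and a random feasible design of width at most $KR$ with $\mathrm{OPT}-\varepsilon m\le z\le\mathbb E\,I(\mathcal D)$.*

*Proof.* For each $t$, apply Lemma 2 to the nominal loads with $\xi=\varepsilon/\Lambda$. Each patient either stays out or chooses a degree that gives it a colour. Among the listed choices and library gadgets satisfying the hypothesis of Lemma 3, take a pair with the largest $V$. Let $z$ be the lower bound from that lemma. By Lemma 4 and (1), $z\ge\mathrm{OPT}-O(\varepsilon)m$. Rescale $\varepsilon$. ∎

**Remarks.** The libraries are the only non-constructive ingredient in this paper. They are built into the algorithm for a given $\varepsilon$, and in general we have no bound on their size. At low prevalence there are no solid patients, and gadgets that imitate independent hashing suffice. This supports the use of Bloom filters in [1] and makes the scheme constructive.

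**Theorem 2.** *There is a computable $p_0(\varepsilon)>0$ such that, on instances with $p_{\max}\le p_0(\varepsilon)$, Theorem 1 holds with a computable $K$ and a single algorithm that takes $\varepsilon$ as input.*

## 5 Testing When Positive Pools Are Rare

Proposition 2 is not enough when $\mathrm{OPT}$ is much smaller than $m$. This happens, for example, when $\ell p_{\max}$ is small. In this section we reset the constants to
$$\gamma=\varepsilon^3,\qquad\eta=\varepsilon^4,\qquad q=\eta^{-4}.$$
We then choose $\tau$ small in terms of $\varepsilon$, and $\delta$ small in terms of both. Finally, $m$ is large in terms of all of these.

**Plans.** A *plan* specifies a number $\mu\in[0,\eta]$ and a $q\times m$ matrix $x$ whose entries are multiples of $\eta$ in $[0,1]$. Each patient is either *wide*, and belongs to one of $q$ classes, or *narrow*, and has an integer degree
$$0\le e_i\le\min\{g,\ \gamma m,\ \ln(1/p_i)/\kappa\}.$$
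Let $n_c$ be the size of class $c$. Put $\bar n_j=\sum_cx_{cj}n_c$, $D_c=\sum_jx_{cj}$ and $L=\sum_{\text{narrow}}p_ie_i$. We require:

- $\sum_{\text{wide}}p_i\le\mu$ and $L\le\eta m$.
- $D_c\le g$ for all $c$, and at least $\varepsilon m$ columns of $x$ vanish. If $\ell<\eta^{-3}$, all entries of $x$ are $0$ or $1$.
- $\bar n_j\le(1+\eta)\ell$ for all $j$, and $\sum_j\bar n_j+\sum_ie_i\le(1+\eta)m\ell$.

The *score* of the plan is
$$F=\kappa L+\sum_c\sum_{i\in c}p_i\min\Big\{\ln\frac1{p_i},\ \kappa D_c,\ \ln\frac1\mu+\sum_j\iota(x_{cj})\Big\}.\tag{2}$$

**Encoding.** A wide patient of class $c$ enters pool $j$ independently with probability $x_{cj}$. For wide patients we reserve $r_j=\min\{\ell,\lfloor\bar n_j+\eta\ell\rfloor\}$ places in pool $j$, or $r_j=0$ if column $j$ vanishes.

For $a=1,\dots,\ell$, *layer* $a$ consists of one place in each pool with $r_j<a$. Take the narrow patients in decreasing order of prior, and give each $e_i$ places in the current layer. Open the next layer when a patient does not fit, and omit any patients left at the end. Finally, permute the pools of each layer independently and uniformly.

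**Lemma 5.** *Suppose all $p_i\le\tau$. From any plan one can sample in polynomial time a feasible design with $\mathbb E\,I\ge(1-O(\varepsilon))F-O(\eta\mu m)$.*

**Lemma 6.** *Suppose all $p_i\le\tau$ and $\mathrm{OPT}\le2\delta m$. There is a plan with*
$$F\ge(1-O(\varepsilon))\mathrm{OPT},\qquad\eta\mu m=O(\varepsilon)\mathrm{OPT},\qquad L\le\eta^2m,\qquad\sum_{\text{wide}}p_i\le\mu/2.$$
*Here $\mu$ is zero or a power of two in $[p_{\min},\eta]$. If $m\ge R/(\kappa\gamma)$, then $\mu=0$.*

Searching over plans with Lemma 2 gives the following.

**Proposition 3.** *For every $\varepsilon$ there are $\delta>0$, $K$ and $m_0$ such that, if $m\ge m_0$ and $\mathrm{OPT}\le\delta m$, one can sample in polynomial time a feasible design of width at most $KR$ with $\mathbb E\,I\ge(1-\varepsilon)\mathrm{OPT}$.*

## 6 The Full Scheme and Its Limits

*Proof of Theorem 1.* Take $\delta$ from Proposition 3. If $m$ is below a suitable constant, use Proposition 1. The width bound then holds because $R\ge\ln2$. Otherwise, run Proposition 2 with accuracy $\varepsilon\delta/2$.

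- If $z\ge\delta m/2$, then $\mathrm{OPT}\ge\delta m/2$. The error is at most $\varepsilon\,\mathrm{OPT}$, and we output this design.
- If $z<\delta m/2$, then $\mathrm{OPT}\le\delta m$, and we use Proposition 3.

The posterior factors over plates. On a plate of $M$ pools, process the patients in order, keeping as state the set of pools hit so far. The forward-backward algorithm on these $2^M$ states gives all marginals exactly [17], and $2^{KR}\le p_{\min}^{-K}$. ∎

**Theorem 3.** *(i) Maximizing $I(\mathcal D)$ is NP-hard, even for $g=1$ and $\ell=3$. Unless NP = RP, no randomized algorithm achieves the ratio $1-\varepsilon$ in time polynomial in the input and $1/\varepsilon$.*

*(ii) For every $p\le1/2$ and every $n$, there is an instance with all priors equal to $p$ on which the ratio $1-\varepsilon$ requires width at least $(1-\varepsilon)\ln(1/p)/\kappa$.*

## 7 Conclusion & Future Work

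The design problem of [1] has an approximation scheme and, unless NP = RP, no fully polynomial one. However large the population is, independent plates of logarithmic size capture almost all the information available from a single round.

The constants and exponents here are far too large for laboratory use. It is open whether the libraries can be computed at arbitrary prevalence. Our proof does not cover perfect tests, noise that depends on pool size, or correlated infections. The objective also measures total information, so it gives no guarantee for an individual patient.

## References

1. L. Abraham, G. Bécigneul, B. Coleman, B. Schölkopf, A. Shrivastava, A. Smola. Bloom origami assays: Practical group testing. arXiv:2008.02641.
2. L. Abraham, G. Bécigneul, B. Schölkopf. Crackovid: Optimizing group testing. arXiv:2005.06413.
3. M. Aldridge, O. Johnson, J. Scarlett. Group testing: An information theory perspective. arXiv:1902.06002.
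4. H. Aprahamian, D. Bish, E. Bish. Optimal risk-based group testing. *Management Science*, 2019.
5. G. Atia, V. Saligrama. Boolean compressed sensing and noisy group testing. *IEEE Trans. Inf. Theory*, 2012.
6. J. Chen, J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884.
7. A. Coja-Oghlan et al. Noisy group testing via spatial coupling. arXiv:2402.02895.
8. I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd ed., 2011.
9. M. Cuturi, O. Teboul, Q. Berthet, A. Doucet, J.-P. Vert. Noisy adaptive group testing using Bayesian sequential experimental design. arXiv:2004.12508.
10. S. Finster et al. Welfare-maximizing pooled testing. 2023.
11. G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
12. V. Gandikota, E. Grigorescu, S. Jaggi, S. Zhou. Nearly optimal sparse group testing. *IEEE Trans. Inf. Theory*, 2019.
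13. M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
14. L. Hintze, L. Krieg, O. Scheftelowitsch, H. Zhu. Noisy linear group testing: Exact thresholds and efficient algorithms. arXiv:2411.03839.
15. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
16. A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.
17. G. Liva, E. Paolini, M. Chiani. Optimum detection of defective elements in non-adaptive group testing. arXiv:2102.05508.
18. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
19. C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
20. J. Scarlett, V. Cevher. Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704.

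## Appendix: Proofs

### A.1 Lemmas 1 and 2

For each pool $j$, the chain rule gives
$$I(Y;T)=I(Y;T_{-j})+\mathbb E\,\iota\big(\Pr[j\in Y\mid T_{-j}]\big).$$
The first term does not depend on the status of pool $j$. Changing one pool at a time and using the Lipschitz bound proves (a). Concavity of $\iota$ proves the first claim of (b). It also shows that, when the tests are revealed in uniformly random order, the expected gains are non-increasing. This proves the second claim.

For (c), independence bounds each term of the chain rule by $I(A_a;T\mid\text{all other sets})$. Conditioning on the other sets only makes some tests uninformative, so this is at most $I_a$. Finally, $I_a\le H(A_a)$, and (b) gives $I_a\le\sum_j\iota(\Pr[j\in A_a])\le\kappa\,\mathbb E|A_a|$.

For Lemma 2, process the patients in order. Bucket each coordinate of the partial sum by powers of $1+\xi/(2n)$, with a separate bucket for zero. Keep one partial choice per combination of buckets. There are polynomially many combinations, and the accumulated factor is at most $1+\xi$. ∎

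### A.2 Lemma 4

**Cleaning.** Start from an optimal design and empty all pools of load above $\Lambda$. This costs at most $\varepsilon m$ and leaves total load at most $\Lambda m$. Let $d_i$ be the resulting degrees, and ignore patients with $d_i=0$. Delete three groups of patients.

1. Those with $w_i<\eta/\ell$. Their load is at most $\eta m$.
2. Those for which $d_i$, $1/w_i$ or $m/d_i$ lies in $(N_t,N_{t+1}]$. Each patient qualifies for at most three values of $t$. We can therefore choose $t\le3\Lambda/\varepsilon$ so that their load is at most $\varepsilon m$. Put $(N,N')=(N_t,N_{t+1})$.
3. Those with $d_i>N'$ and $\ln(1/w_i)<\eta d_i$. By Lemma 1(c), each costs at most $h(p_i)\le w_i\ln(e/w_i)\le2\eta w_id_i$.

Every remaining patient has a colour. Keeping these colours, lower solid rates to $u$ and wide degrees to $\lfloor\rho m\rfloor$. This changes load at most $2\eta\Lambda m$.

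The result is a gadget $\Gamma$ with $k=m$ and one node per patient. The constraint $\sum_v\sigma_v\omega_v\le1$ holds because each term is at most $1/\ell$. The nominal loads are $m\lambda(\Gamma)$, and in this gadget $I(Y;T)\ge\mathrm{OPT}-O(\varepsilon)m$.

**Paying for a hint.** Choose a minimizing hint for each $\nu$. Then
$$I(Y;T)\le H(\nu)+\mathbb E_\nu\big[I_\nu(Z;T)+I_\nu(Y;T\mid Z)\big].$$
Since $\mu_c\le\Lambda N$, the entropy $H(\nu)$ is bounded independently of $m$.

Given $\nu$, the set $Y$ is a union of independent sets. They come from the solid and liquid nodes, the revealed and hidden parts of the hashed nodes, and the individual wide particles. Apply Lemma 1(c) to the revealed ones.

The revealed part of a hashed node has entropy at most $\beta w\ln(e/(\beta w))\le\beta w\ln(1/w)+w$. It therefore contributes at most
$$\min\{\beta w\ln(1/w)+w,\ C\beta wd\}\le(\theta+\eta)\beta wd+w\le\theta\beta wd+2\eta wd.$$
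A wide particle of colour $c$ sits on patient $i$ with probability $w_i/\mu_c$. It contributes at most
$$\min\Big\{\max_{i\in c}\ln\frac{\mu_c}{w_i},\ C\rho_cm\Big\}\le(\theta_c+O(\eta))\rho_cm+\ln(\Lambda N).$$
To see this, use the second term if $\theta_c+\eta>C$. Otherwise every member satisfies $\ln(1/w_i)<(\theta_c+\eta)(1+\eta)\rho_cm$.

We have $\mathbb E[\nu_c\rho_c]=\lambda_c$. Summing therefore bounds $\mathbb E_\nu I_\nu(Z;T)$ by $m\,\mathbb E[\mathrm{price}]+O(\eta\Lambda)m$, plus a constant independent of $m$. Hence $I(Y;T)\le m(V(\Gamma)+O(\varepsilon))$ for large $m$. ∎

### A.3 Lemma 3

The library is finite, so it suffices to treat one gadget and all sufficiently large $N'$. We choose $N'$ large, and then $K_1\ge N'/\eta$ and $m_0$ large in terms of $N'$. The notation $o(1)$ refers to this order of choices, uniformly over instances.

**Plates.** Put $M=\min\{m,\lceil K_1R\rceil\}$ and $\Pi=\lfloor m/M\rfloor$. Form $\Pi$ plates of $\lfloor m/\Pi\rfloor\le2M$ pools. Put the largest possible number $r$ of copies of $\Gamma$ on each, so that $\Pi rk=(1-o(1))m$.

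Hashed and wide patients have $d_i\le R/\eta$ and $w_i\le e^{-\eta N'}$. It follows that hashed degrees are at most $M/N'\le2rk/N'$. If there is a wide patient, then $m\le NR/\eta$, and so $\Pi=1$.

**Filling.** Give one patient to each solid node while supplies last. Fill the following containers greedily with patients of the appropriate colour:

- each liquid node, up to rate $\omega_v$;
- each plate, up to load $rk\lambda_c$ for each hashed colour;
- each plate, up to rate $\mu_c$ for each wide colour.

Colours whose supply runs out leave a total shortage of load at most $2\varepsilon m$. For the other colours, each container lacks less than one patient. That is a rate below $1/N'$ for a liquid node, a load $w_id_i\le1/\eta$ for a hashed colour, and a rate at most $e^{-\eta N'}$ for a wide colour. These shortages total $o(m)$ in load.

Define an *ideal* design by giving each solid and liquid node exactly its rate $\omega_v$, and by filling the other shortages with fictitious patients. Fictitious hashed patients have degree $N'+1$ and rate at most $e^{-C(N'+1)}$. Fictitious wide patients have rate at most $e^{-Cm}$. Apply the encoding of Section 4.

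A hashed patient enters at most $d_i$ pools in expectation, and a wide patient enters at most $\rho rk$ pools. By Lemma 1(a), the real and ideal designs differ in expected information by $O(\varepsilon)m$.

**Information on an ideal plate.** Let $X$ denote the random node choices. In this step, $S$ is the set of infected hashed and wide patients, and $T_t$ is the result vector of copy $t$. For a set $B$ of hashed and wide patients, let $Z_t(B)$ be the set of pools they enter in copy $t$. There is a fixed channel $P$, incorporating the solid and liquid nodes and the test noise, such that
$$\Pr[T\mid X]=\sum_{s'}\Pr[S=s']\prod_{t=1}^rP(T_t\mid Z_t(s')).$$

Condition on $S=s$, and write $s'=B\cup U$ with $B=s'\cap s$ and $U=s'\setminus s$. The choices of patients outside $s$ are independent of $T$ and of the choices inside $s$. They are also i.i.d. across copies. Averaging over them turns the product into $\prod_tQ_U(T_t\mid Z_t(B))$ for some channel $Q_U$.

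This last product is at most $e^{-r\hat H_B}$, where $\hat H_B$ is the empirical conditional entropy of $T_t$ given $Z_t(B)$. Moreover, $\Pr[S=s']\le\Pr[S\setminus s=U]\prod_{i\in B}p_i$. Sum over $U$ and the $2^{|s|}$ sets $B$, and apply Jensen's inequality:
$$H(T\mid X)\ge\mathbb E\min_{B\subseteq S}\Big[\sum_{i\in B}\ln\frac1{p_i}+r\hat H_B\Big]-\mathbb E|S|\ln2.\tag{3}$$

We have $\mathbb E|S|\le rk\Lambda/N'+\Lambda N$. So the last term is $o(r)$, and $|S|\le r/\sqrt{N'}$ with probability $1-o(1)$.

For a hashed colour, put $y_c(B)=\sum_{i\in B\cap c}d_i/(rk\lambda_c)$. Then $y_c(S)$ has mean $1-o(1)$ and variance at most $2/(N'\lambda_c)$. The vector $\nu$ of infected counts in the wide colours is $o(1)$-close in total variation to independent $\mathrm{Poisson}(\mu_c)$ variables, since all individual rates are $o(1)$.

Fix a typical $s$, meaning that $|s|\le r/\sqrt{N'}$ and all $y_c(s)=1+o(1)$. Associate with $B\subseteq s$ the hint
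$$\beta_c=\min\{1,y_c(B)\},\qquad b_c=|B\cap c|.$$
By the definition of $\theta$, we have $\sum_{i\in B}\ln(1/p_i)\ge rk\cdot\mathrm{price}$.

The pairs $(Z_t(B),T_t)$ are i.i.d. A hashed node is joined by $B$ with probability $1-e^{-\omega_vy_c(B)}$, and independently by $s\setminus B$ with the corresponding probability. Hence the law of each pair is $o(1)$-close to the law of $(Z,T)$ in $\Gamma$, given $\nu$ and this hint.

Apply Hoeffding's inequality with tolerance $N'^{-1/4}$ and take a union bound over $B$. With probability $1-o(1)$, simultaneously for all $B$,
$$\hat H_B=H_\nu(T\mid Z)+o(1).$$

The minimum in (3) is nonnegative, so we may discard the atypical events. The minimum over hints below is at most $k\ln2$, so this costs $o(r)$. Thus
$$H(T\mid X)\ge r\,\mathbb E_\nu\min_{\text{hints}}\big[k\cdot\mathrm{price}+H_\nu(T\mid Z)\big]-o(r).$$
The noise entropy $H(T\mid Y,X)$ depends only on the probabilities that the pools are positive. It therefore equals $r\,\mathbb E_\nu H_\nu(T\mid Y)+o(r)$. Subtracting, the expected information on the plate is at least $rk(V(\Gamma)-o(1))$.

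**Restoring feasibility.** Only hashed patients can exceed their assigned degrees. The degree of such a patient, counted with multiplicity, has mean at most $d_i$ and variance at most $kd_i$. Removing the excess removes expected load at most $\sqrt{k/N'}\,\Lambda m$ in total.

The total real rate at a hashed or wide node has mean at most $\omega_v$ and variance at most $\omega_ve^{-\eta N'}$. Empty each pool containing a node whose real rate exceeds $(1+\eta)\omega_v$. By Chebyshev's inequality, this costs $o(m)$ in expectation.

Every real patient satisfies $1/\ell\le(\sigma+\eta)w_i$. Each remaining pool thus has load at most $2\Lambda$ and size at most
$$\ell(1+\eta)\sum_v(\sigma_v+\eta)\omega_v\le(1+3\eta\Lambda)\ell.$$
Remove its patients of lowest rate until at most $\ell$ remain. This removes load at most $6\eta\Lambda^2=6\varepsilon$ per pool. ∎

### A.4 Lemma 5

**Feasibility.** A wide patient exceeds degree $g$ by at most $\sqrt m$ in expectation. Remove the excess.

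The number of wide patients in pool $j$ exceeds $\bar n_j+\eta\ell$ with probability at most $2\eta$. For $\ell\ge\eta^{-3}$ this is Chebyshev's inequality, and otherwise the number is deterministic. Remove wide patients of lowest prior until at most $r_j$ remain. Outside the exceptional event, at most a fraction $2\eta$ of them are removed.

Together these repairs cost $O(\eta\mu m)$ in expectation. We may therefore analyse the unrepaired design $X$.

Each layer has at least $\varepsilon m$ places, so every closed layer is at least a fraction $1-\varepsilon^2$ full. The total number of places in layers is at least $\max\{\varepsilon m\ell,\ \sum_ie_i-2\eta m\ell\}$. Since larger priors come first, the placed narrow patients carry a fraction $1-O(\varepsilon)$ of $L$. Ignore the other narrow patients and those of degree zero. Write $S^{\rm n}$ and $S^{\rm w}$ for the narrow and wide statuses, so that
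$$\mathbb E\,I=I(S^{\rm n};T\mid X)+I(S^{\rm w};T\mid S^{\rm n},X).$$

**Narrow patients.** Put $\phi_j=W_1(T_j)/W_0(T_j)$ and $\Phi_i=e^{-2\varepsilon e_i}\prod_{j\ni i}\phi_j$. Call a layer *calm* if the average of $\phi_j$ over its pools is at most $1+\varepsilon$. Put $G_i=\Phi_i$ if the layer of $i$ is calm, and $G_i=1$ otherwise.

Let $\mathcal E$ be the event $\sum_{\text{narrow}}S_ie_i\le2\gamma m$. It is determined by $S^{\rm n}$, so $I(S^{\rm n};T\mid X)\ge\Pr[\mathcal E]\,I(S^{\rm n};T\mid X,\mathcal E)$.

We use the variational bound $I(A;B)\ge\mathbb E\ln[f(A,B)/\mathbb E_{A'}f(A',B)]$, where $f>0$ and $A'$ is an independent copy of $A$. Take $f=\prod_iG_i^{S_i}$. Conditioning $A'$ on $\mathcal E$ increases the denominator by at most a factor $1/\Pr[\mathcal E]$. Since $y\ln y\ge y-1$, we obtain
$$I(S^{\rm n};T\mid X)\ge\sum_i\mathbb E\Big[\mathbf 1_{\mathcal E}\big(S_i\ln G_i-\ln(1-p_i+p_iG_i)\big)\Big]-\Pr[\mathcal E^c].\tag{4}$$
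The last probability is at most $L/(2\gamma m)\le\varepsilon L$.

Suppose that $S_i=0$ and $\mathcal E$ holds. Condition on $S$, on $T$ and on the pools of all infected patients. The pools of $i$ are then a uniform $e_i$-subset of the places in its layer not taken by infected patients. These places form at least a fraction $1-2\varepsilon^2$ of the layer. If the layer is calm, Maclaurin's inequality gives
$$\mathbb E\,G_i\le\Big(\frac{e^{-2\varepsilon}(1+\varepsilon)}{1-2\varepsilon^2}\Big)^{e_i}\le1.$$
Otherwise $G_i=1$. By Jensen's inequality, the case $S_i=0$ contributes nonnegatively to (4).

Now condition only on $S_i=1$. Then $\mathcal E$ fails with probability at most $L/(\gamma m)\le\varepsilon$, and some wide patient is infected with probability at most $\eta$. If neither happens, at most a fraction $2\varepsilon^2$ of the layer is truly positive. The layer average then has mean at most $1+2\varepsilon^2e^C$ and variance $O(1/(\varepsilon m))$. So with probability $1-O(\varepsilon)$, the event $\mathcal E$ holds and the layer is calm.

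Given $S_i=1$, the results of the pools of $i$ are i.i.d. with law $W_1$. Hence $\mathbb E\ln\Phi_i=(\kappa-2\varepsilon)e_i$. For small $\tau$ we also have $\mathbb E\ln(1+p_i\Phi_i)\le\varepsilon e_i$:

- If $e_i\le\ln(1/p_i)/(2C)$, then $p_i\Phi_i\le\sqrt\tau$.
- Otherwise $e_i$ is large, and $p_i\le e^{-\kappa e_i}$ bounds the expectation by $\ln2+C\sqrt{e_i}$.

Finally, $|\ln\Phi_i-\ln(1+p_i\Phi_i)|=O(e_i)$, so the exceptional event costs $O(\varepsilon e_i)$. Patient $i$ thus contributes at least $(\kappa-O(\varepsilon))p_ie_i$, and (4) is at least $(1-O(\varepsilon))\kappa L$.

**Wide patients.** Infected narrow patients occupy at most $L\le\eta m$ pools in expectation. By Lemma 1(b), losing each such pool costs at most $\kappa\mu$. We may therefore consider the wide patients alone.

Let $P_0$ be the law of $T$ when nobody is infected, and $P_i$ its law when only $i$ is. Condition on at most one infection. The conditional probability that $i$ is infected is at most $p_i$. So the resulting law of $T$ satisfies $\bar P\le P_0+\sum_ip_iP_i$, and the information is at least
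$$(1-\mu)\sum_ip_iD(P_i\|\bar P).$$

For $i$ in class $c$, let $Q_c$ be the average of $P_i$ over the pools chosen by $i$. The mixture $\sum_ip_iQ_{c(i)}$ is at most $\mu\bar Q$ for a fixed probability distribution $\bar Q$. Apply Jensen's inequality to the choices of the other patients. With $T\sim P_i$,
$$\mathbb E\,D(P_i\|\bar P)\ge\mathbb E\ln\frac{P_i}{P_0+p_iP_i+\mu\bar Q}
\ge\mathbb E\min\Big\{\ln\frac{P_i}{P_0},\ \ln\frac1{p_i},\ \ln\frac{P_i}{\mu Q_c}\Big\}-\ln3-1.$$
The last step uses $\mathbb E(\ln(\bar Q/Q_c))_+\le\mathbb E[\bar Q/Q_c]=1$, as $T$ has marginal law $Q_c$.

The variables $\ln(P_i/P_0)$ and $\ln(P_i/Q_c)$ are sums of $m$ independent bounded terms. Their means are $\kappa D_c$ and $\sum_j\iota(x_{cj})$. The right side is therefore at least the minimum in (2), less $O(\sqrt m)$. Since $\sqrt m\le\eta m$, summing over $i$ finishes the proof. ∎

### A.5 Lemma 6

Let $d_i$ be the degrees in an optimal design. Put $e_i=\min\{d_i,\lfloor\ln(1/p_i)/\kappa\rfloor\}$, and call $i$ wide if $e_i>\gamma m$. There are no wide patients if $m\ge R/(\kappa\gamma)$.

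**The load is small.** Put $L^*=\sum_ip_i\min\{e_i,\lfloor\gamma m\rfloor\}$. Any subset of these terms with sum at most $\eta m$ defines a plan with $\mu=0$ and $x=0$. Each term is at most $1/\kappa$.

If $L^*>\eta^2m$, some subset has sum in $[\eta^2m/2,\eta^2m]$. Lemma 5 then gives $\mathrm{OPT}\ge\kappa\eta^2m/4>2\delta m$, a contradiction. Thus $L^*\le\eta^2m$, and Lemma 5 gives $\mathrm{OPT}\ge\kappa L^*/2$.

The wide patients have total prior $\mu^*\le2L^*/(\gamma m)$. Let $\mu$ be a power of two in $[2\mu^*,4\mu^*]$, or zero if $\mu^*=0$. Then $\mu\le\eta$ and $\eta\mu m\le8\varepsilon L^*=O(\varepsilon)\mathrm{OPT}$.

For small $\tau$, each narrow patient satisfies $\min\{h(p_i),\kappa p_id_i\}\le(1+\varepsilon)\kappa p_ie_i$. By Lemma 1(c), $\mathrm{OPT}$ is at most $(1+\varepsilon)\kappa L$ plus the information of the design restricted to the wide patients. In that restricted design, empty $\lceil\varepsilon m\rceil$ pools. By Lemma 1(b), they can be chosen to lose at most a fraction $2\varepsilon$.

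**Classes.** If $\ell<\eta^{-3}$, there are at most $\ell/\gamma\le q$ wide patients, and each forms its own class. Otherwise drop those with $\ell p_i<\eta\mu$, at cost $O(\eta\mu m)$, and treat them as narrow of degree zero. Classify the rest by the two numbers
$$\sigma_c=\lfloor\mu/(\ell p_i)\rfloor_\eta,\qquad\lfloor\min\{C,\ln(1/p_i)/m\}\rfloor_\eta .$$
There are at most $q$ classes.

Let $\mu_c$ be the total prior of class $c$, and let $x^*_{cj}$ be the fraction of it in pool $j$. Put $x_{cj}=\lfloor x^*_{cj}\rfloor_\eta$. Then $D_c\le g$.

For singleton classes, $\bar n_j$ is the actual number of wide patients in pool $j$. In the other case $n_c\le\ell(\sigma_c+\eta)\mu_c/\mu$, while pool $j$ contains at least $\ell\sigma_cx^*_{cj}\mu_c/\mu$ members of class $c$. So $\bar n_j$ exceeds the actual number by at most $\eta\ell$. All conditions on a plan follow.

**The score.** By Lemma 1(c), the information of the wide patients is at most $\sum_cI_c$, where $I_c$ is the information of class $c$ alone. We have three bounds:
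$$I_c\le\sum_{i\in c}p_i\Big(\ln\frac1{p_i}+1\Big),\qquad I_c\le\kappa\mu_c\sum_jx^*_{cj},$$
$$I_c\le\mu_c\Big(\ln\frac1{\mu_c}+\sum_j\iota(x^*_{cj})+O(1+\mu m)\Big).$$
The first two follow from Lemma 1(c). For the third, reveal whether the class has zero, one or more infections, at entropy cost at most $\mu_c\ln(1/\mu_c)+2\mu_c$. Given exactly one, pool $j$ is positive with probability $x^*_{cj}+O(\mu)$. More than one occurs with probability at most $\mu_c^2$.

Replacing $x^*$ by $x$ costs $O(\eta\mu m)$ in total. So does replacing $\ln(1/\mu_c)$ by $\ln(1/\mu)$, because $\sum_c\mu_c\ln(\mu/\mu_c)\le q\mu$.

Within a class, either the numbers $\ln(1/p_i)$ differ by at most $\eta m$, or all of them exceed $(C-\eta)m\ge\kappa D_c-\eta m$. In both cases, taking the minimum of the three bounds patient by patient loses at most $\eta\mu_cm$. Hence $\mathrm{OPT}\le(1+O(\varepsilon))F+O(\eta\mu m)$. ∎

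### A.6 Proposition 3

**Patients with $p_i>\tau$.** Choose $a_0$ so that $a_0$ individual tests reveal at least $(1-\varepsilon)h(p)$ for every $p\in[\tau,1/2]$. For small $\delta$ there are at most $\varepsilon m/a_0$ patients with $p_i>\tau$. Otherwise, testing $\lceil\varepsilon m/a_0\rceil$ of them once each would give more than $\delta m$.

Give each such patient $\min\{g,a_0\}$ individual tests. This achieves a fraction $1-\varepsilon$ of its term in Lemma 1(c), for any feasible design. By Lemma 1(b), giving up these tests reduces the optimum for the other patients by at most a fraction $\varepsilon$. We may thus assume that all $p_i\le\tau$ and $\mathrm{OPT}\le2\delta m$.

**Search.** Enumerate the values of $\mu$ allowed by Lemma 6 and the matrices $x$ up to column order. There are polynomially many. For each pair, apply Lemma 2 to the additive quantities
$$(n_c)_c,\qquad\sum_ie_i,\qquad L,\qquad\sum_{\text{wide}}p_i,\qquad F,$$
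matching the integer ones exactly and the others within $1\pm\varepsilon$. The plan of Lemma 6 has slack in both non-integer constraints, so its match is again a plan. Choose the listed plan with the best bound in Lemma 5. It gives $(1-O(\varepsilon))\mathrm{OPT}$, which finishes the case $m\le KR$.

**Plates.** If $m>KR$ and $K$ is large, Lemma 6 lets us restrict the search to $\mu=0$ and $L\le2\eta^2m$. Let $M$ be the least integer that is at least $R/(\kappa\gamma)$ and large enough for Lemma 5. Put $\Pi=\lfloor m/M\rfloor$, so that $\Pi M\ge(1-\varepsilon)m$.

In decreasing order of prior, cut the patients greedily into $\Pi\ell$ groups of total degree at most $M$, discarding any remainder. Since $e_i\le\gamma M$, this keeps a fraction $1-O(\varepsilon)$ of $L$. Deal the groups cyclically to $\Pi$ plates.

Let $a_t$ be $M$ times the largest prior in group $t$, or zero if the group is empty. This sequence is non-increasing, and $a_{t+1}\le2\sum_{i\in\text{group }t}p_ie_i$. Each plate therefore has
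$$\sum_ip_ie_i\le a_1+\frac1\Pi\sum_{t\ge2}a_t\le\tau M+\frac{2L}\Pi\le\eta M,\qquad\sum_ie_i\le M\ell.$$
So each plate carries a plan on $M$ pools. Apply Lemma 5 to each, add the results and rescale $\varepsilon$. ∎

### A.7 Theorem 2

We construct a library satisfying (1) for gadgets without solid nodes. In this proof, implied constants may also depend on $N$ and $\varepsilon$.

For a liquid or hashed colour $c$, let $a_{cj}$ be its total rate in pool $j$. For a wide colour, let $a_{cj}$ be the fraction of $\mu_c$ in pool $j$. The *summary* of a gadget consists of the numbers $\mu_c$ and the empirical distribution of the vectors $(a_{cj})_c$.

Define $\tilde V$ like $V$, with $I_\nu(Y;T\mid Z)$ replaced by $\sum_jI_\nu(Y_j;T_j\mid Z_j)$, where $Y_j$ and $Z_j$ are membership indicators. Subadditivity of conditional entropy gives $V\le\tilde V$. Both $\lambda$ and $\tilde V$ depend only on the summary, and they have computable moduli of continuity in it.

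Round the numbers $\mu_c$ and $a_{cj}$ down to a fine grid. Then round the frequencies of the nonzero vectors down to multiples of $1/k$, for a large $k$, and complete with zero vectors. Finitely many summaries result. For each, build a gadget on $k$ pools as follows, omitting nodes of rate zero.

- A hashed colour has one node in each pool $j$, of rate $a_{cj}$.
- A liquid colour of degree $d$ has one node for each tuple $(j_1,\dots,j_d)$ of distinct pools. Its rate is $(A_c/d)\prod_t(a_{cj_t}/A_c)$, where $A_c=\sum_ja_{cj}$.
- A wide colour has one node for each set of pools. Its rate is $\mu_c$ times the probability of that set when pool $j$ is included independently with probability $a_{cj}$. The set is then truncated to at most $\rho k$ pools.

No rate in a pool has increased, so the gadget constraints hold.

Compare this gadget with the model in which the pools are independent given $\nu$. The value of that model is $\tilde V$. For a liquid colour, the gadget makes $d\cdot\mathrm{Poisson}(A_c/d)$ independent draws of a pool, and discards $O(1)$ expected tuples with repetitions. The independent model makes $\mathrm{Poisson}(A_c)$ draws. For a wide colour, $\sum_ja_{cj}\le\rho k$, so truncation removes $O(\sqrt k)$ pools per particle in expectation.

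For every hint we can thus couple the two models so that their sets $Y$ and $Z$ differ in $O((1+\sum_c\nu_c)\sqrt k)$ pools in expectation. Lemma 1(a) controls the change in $Y$. Replacing $Z$ by its counterpart $Z'$ changes $H(T\mid Z)$ by at most $H(Z\triangle Z')$, which is $o(k)$ after averaging over $\nu$. The new gadget therefore has value $\tilde V-o(1)$ and the prescribed $\lambda$ up to $o(1)$, at computable rates as $k\to\infty$. This gives (1).

All other constants come from explicit estimates applied to these finite libraries, so they are computable. Choose $p_0<1/(2N_t)$ for every scale $N_t$ in use. Then no patient is solid, and these libraries suffice. ∎

### A.8 Theorem 3

(i) We reduce from 3-Partition. The input is $3m$ integers $a_i\in(B/4,B/2)$ with sum $mB$, and the question is whether they split into triples of sum $B$. This is NP-complete even when $B$ is polynomially bounded [13].

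Put $J(y)=\iota(1-e^{-y})$. Since $J'(0)=\kappa>0$ and $J''(0)<0$, there are $y_0\in(0,1]$ and $c>0$ with $J'\ge0$ and $J''\le-2c$ on $[0,2y_0]$. Take $w_i=y_0a_i/B$, $g=1$ and $\ell=3$.

The pools of a feasible design are disjoint. Their loads satisfy $y_j\le2y_0$ and $\sum_{j=1}^my_j\le my_0$. Hence
$$I(\mathcal D)=\sum_{j=1}^mJ(y_j)\le mJ(y_0)-c\sum_{j=1}^m(y_j-y_0)^2.$$
A valid partition achieves $mJ(y_0)$, and every other design falls short by at least $cy_0^2/B^2$. By Lemma 1(a), half of this gap survives rounding the priors to $O(\log(mB))$ bits. The relative gap is inverse polynomial, which proves both claims.

(ii) A design of width $M$ has all degrees at most $M$, so $I(\mathcal D)\le\kappa npM$ by Lemma 1(c). For large $g=m$, repeated individual testing gives $\mathrm{OPT}\ge np\ln(1/p)$, because $h(p)>p\ln(1/p)$. Comparing the two bounds proves the claim. ∎
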